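\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\begin{document}
\title{\sffamily Stochastic inertial forward-backward splitting without cocoercivity or vanishing variance: an exact convergence criterion}
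\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic inertial forward-backward algorithm of Rosasco, Villa and V\~u for monotone inclusions in separable Hilbert spaces. They proved its almost sure weak convergence under four assumptions: a cocoercive forward operator, summable variances, summable inertial parameters, and bounded increments. We show that the same recursion converges without any of them, provided that the inertia grows at a suitable speed. The forward operator may be any maximally monotone operator with full domain and linear growth, and one sample of non-vanishing variance per iteration is enough. For regularly behaved parameters, including all power laws, two series give a necessary and sufficient condition for convergence on all such problems. Our main theorem contains the original one, and it yields a primal-dual method in which the linear operators may also be sampled.
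\end{abstract}

\section{Introduction}

Convex programs, saddle point problems, variational inequalities and Nash equilibrium problems can often be written as $0\in Ax+Bx$, with $A$ and $B$ maximally monotone on a real Hilbert space $\HH$ \cite{BC}. The forward-backward method alternates an evaluation of $B$ with a resolvent of $A$. Its inertial versions perform these operations at an extrapolated point \cite{AA,LP}, and a preconditioner $U$ can be included \cite{CV}. When $B$ is an expectation, only random estimates of its values are available.

Rosasco, Villa and V\~u \cite{RVV} combined these features in one algorithm, recalled in \eqref{e:alg} below. Their main result \cite[Theorem 3.2]{RVV} gives almost sure weak convergence when $B$ is single-valued and cocoercive, in the sense that, for some $\beta>0$,
\begin{equation}\label{e:coco}
(\forall (x,y)\in\HH^2)\quad \scal{x-y}{Bx-By}\geq\beta\scal{Bx-By}{U(Bx-By)}.
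\end{equation}
It also requires the conditional variances and the inertial parameters to be summable, and the increments of the iterates to be bounded. These assumptions rule out subgradients and skew operators in the forward step, sampling with a fixed noise level, and any lasting effect of the inertia.

Later work has lifted these restrictions in part, or for other algorithms. General perturbations of the cocoercive forward-backward method are treated in \cite{CP16}, again under summability conditions. The inertial forward-backward-forward method of \cite{CSSV} handles monotone Lipschitzian operators, with two estimates per iteration and summable variances. For merely monotone operators and persistent noise, almost sure convergence is known for averages of the iterates \cite{BH}. In finite dimension it is also known for Tikhonov-regularized methods for variational inequalities \cite{KNS,YNS}, for an extragradient method with two step sizes on unconstrained problems \cite{HIMM}, and for a regularized descent-ascent method on a class of bilinear problems \cite{ZYM}.

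In this paper we leave the recursion of \cite{RVV} unchanged and ask which parameters make it solve the following problem under persistent noise.

\begin{problem}\label{prob}
Let $\HH$ be a real separable Hilbert space and let $U$ be a bounded, self-adjoint, strongly positive linear operator on $\HH$. Let $A,B\colon\HH\to2^{\HH}$ be maximally monotone, with $\dom B=\HH$ and
\begin{equation}\label{e:growth}
\sup_{(x,b)\in\gra B}\frac{\|b\|}{1+\|x\|}<+\infty.
\end{equation}
Find an element of $\PP=\{x\in\HH\mid 0\in Ax+Bx\}$, which is assumed to be non-empty.
\end{problem}

Every monotone Lipschitzian $B\colon\HH\to\HH$ is admissible, and in particular every $B$ satisfying \eqref{e:coco}. Write $\gamma_n$ for the step sizes, $\lambda_n$ for the relaxation parameters and $\alpha_n$ for the inertial parameters, and set
\begin{equation}\label{e:delta}
\delta_n=1-\lambda_n(1+\alpha_{n+1}).
\end{equation}
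We call the parameters \emph{regular} if every $\delta_n$ is positive and the sequences $(\gamma_n)$, $(\gamma_n/\lambda_n)$, $(\gamma_n/\delta_n)$ and $(\lambda_n/\delta_n)$ are eventually monotone. For regular parameters, we prove that all the iterates of the algorithm converge weakly almost surely to a solution, for every instance of Problem~\ref{prob} and every unbiased estimator of bounded variance, if and only if
\begin{equation}\label{e:crit}
\sum_{n\in\NN}\gamma_n^2<+\infty
\qquad\text{and}\qquad
\Sigma:=\sum_{n\in\NN}\frac{\min\{\lambda_n,\delta_n\}\,\gamma_n^2}{\max\{\gamma_n,\lambda_n,\delta_n\}^2}=+\infty.
\end{equation}
One admissible choice is $\alpha_n=n$, $\lambda_n=1/(n+3)$, $\gamma_n=(n+3)^{-2/3}$, which uses no information on the problem. Condition \eqref{e:crit} forces $(\alpha_n)$ to be unbounded. To our knowledge, both directions of the criterion are new.

Section~\ref{s:pre} collects notation and three lemmas. Section~\ref{s:main} contains the convergence theorem, its converse and a comparison with earlier work. Section~\ref{s:app} treats composite inclusions in duality.

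\section{Notation, background and preliminary results}\label{s:pre}

We write $\weakly$ for weak convergence, $t^+=\max\{t,0\}$, and $J_A=(\Id+A)^{-1}$. An operator $A$ is demiregular at $x$ if $u_n\to x$ whenever $v_n\in Au_n$, $u_n\weakly x$ and $v_n\to v\in Ax$.

Let $A$ and $B$ be as in Problem~\ref{prob}, and set
\[
M=A+B,\qquad R(x)=\|x-J_Mx\|.
\]
Since $\dom B=\HH$, the operator $M$ is maximally monotone, and so its graph is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$ \cite[Corollary 24.4, Proposition 20.33]{BC}. Resolvents of maximally monotone operators are firmly nonexpansive. Hence $R$ is $1$-Lipschitzian, and $R(u)\leq\|v\|$ if $v\in Mu$. We denote by $B^0x$ the element of least norm of $Bx$. The map $B^0$ is Borel measurable, being the pointwise limit of the Yosida approximations of $B$ \cite[Proposition 2.6]{Brezis}.

We use two probabilistic facts. The first is Doob's inequality $\E\sup_m|\sum_{n\leq m}\eta_n|^2\leq4\sum_n\E\eta_n^2$ for martingale differences $\eta_n$. The second follows from \cite[Theorem 1]{RS}: if $\nu_n\geq0$ is $\FF_{n+1}$-measurable and $\sum_n\E[\nu_n|\FF_n]<+\infty$ almost surely (a.s.), then $\sum_n\nu_n<+\infty$ a.s. We also use the elementary implication
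\begin{equation}\label{e:elem}
(\forall n)\ \ a_{n+1}\leq(1-s_n)a_n+s_nc_n+\xi_n
\quad\Longrightarrow\quad\limsup a_n\leq\limsup c_n,
\end{equation}
valid for real sequences with $s_n\in[0,1]$, $\sum_ns_n=+\infty$ and $\sum_n|\xi_n|<+\infty$.

\begin{lemma}\label{l:step}
Let $\gamma>0$, $b\in Bw$ and $p=J_{\gamma A}(w-\gamma b)$. Let $u^*\in Bu$, $v\in u^*+Au$ and $c=b-u^*$.
\begin{enumerate}
\item $\|p-u\|^2\leq\|w-u\|^2-2\gamma\scal{v}{p-u}+\gamma^2\|c\|^2$.
\item If $\tilde p\in\HH$ and $\tilde w=\tilde p+\gamma v$, then
$\|p-\tilde p\|^2\leq\|w-\tilde w\|^2+\|\gamma c+\tilde p-u\|^2+2\gamma^2\scal{c}{v}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\Delta=w-p-\gamma v$. The monotonicity of $A$, and then that of $B$, give
\[
\scal{\Delta}{p-u}\geq\gamma\scal{c}{p-u}\geq-\gamma\scal{c}{w-p}.
\]
Expanding the squared norms of $w-u=(w-p)+(p-u)$ and $w-\tilde w=\Delta+(p-\tilde p)$, we obtain
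\begin{align*}
\|p-u\|^2&\leq\|w-u\|^2-2\gamma\scal{v}{p-u}-\|w-p\|^2+2\scal{w-p}{\gamma c},\\
\|p-\tilde p\|^2&\leq\|w-\tilde w\|^2+2\gamma^2\scal{c}{v}-\|\Delta\|^2+2\scal{\Delta}{\gamma c+\tilde p-u}.
\end{align*}
Both claims follow from $-\|x\|^2+2\scal{x}{y}\leq\|y\|^2$.
\end{proof}

By \eqref{e:growth}, the vector $c$ in Lemma~\ref{l:step} stays bounded as long as $w$ and $u$ do.

\begin{lemma}\label{l:res}
Let $(p_n)$ be bounded, with $R(p_n)\to0$. Then its weak cluster points lie in $\PP$. If $x_{n+1}=\lambda_np_n+(1-\lambda_n)x_n$, where $\lambda_n\in[0,1]$ and $\sum_n\lambda_n=+\infty$, then $R(x_n)\to0$.
\end{lemma}
\begin{proof}
The first claim follows from $p_n-J_Mp_n\in M(J_Mp_n)$ and the closedness of $\gra M$. Let $Y$ be the bounded set of all the points $x_n$ and $p_n$, and let $L$ bound $\|J_My\|$ and $R(y)$ on $Y$. The function
\[
G(y)=\sup\{\scal{v}{y-u}\mid v\in Mu,\ \|u\|\leq L,\ \|v\|\leq L\}
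\]
is convex. Let $y\in Y$, $u'=J_My$ and $v'=y-u'$. The pair $(u',v')$ is admissible in the supremum. For any admissible $(u,v)$, monotonicity gives $\scal{v}{y-u}\leq\scal{v}{v'}+\scal{v'}{u'-u}$. Thus $R(y)^2\leq G(y)\leq3LR(y)$. It remains to apply \eqref{e:elem} to $G(x_{n+1})\leq(1-\lambda_n)G(x_n)+\lambda_nG(p_n)$.
\end{proof}

\begin{lemma}\label{l:chain}
Let $\lambda_n\geq0$ and $\mu_n\geq0$ satisfy $\rho_n:=\lambda_n+\mu_n\in\left]0,1\right]$ and $\sum_n\rho_n=+\infty$. Set
\[
\pi_n=\sum_{k\geq n}\lambda_k\prod_{i=n}^{k-1}(1-\rho_i).
\]
\begin{enumerate}
\item $\pi_n$ is a convex combination of $(\lambda_k/\rho_k)_{k\geq n}$. Moreover, $\lambda_n\leq\pi_n\leq1$ and
$\pi_n=\pi_{n+1}(1-\mu_n)+(1-\pi_{n+1})\lambda_n$.
\item Let $N<m$. Suppose that real numbers $W_n,X_n,\eta_n,\xi_n$ satisfy $W_N=X_N=0$ and, for $N\leq n<m$,
\begin{equation}\label{e:sub}
\begin{aligned}
W_{n+1}&\leq(1-\mu_n)(W_n+\eta_n)+\mu_nX_n+\xi_n,\\
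X_{n+1}&\leq\lambda_n(W_n+\eta_n)+(1-\lambda_n)X_n+\xi_n.
\end{aligned}
\end{equation}
Then
\[
\max\{W_m,X_m\}\leq\sum_{n=N}^{m-1}\xi_n+\Big|\sum_{n=N}^{m-1}\pi_n\eta_n\Big|
+2\max_{N\leq k<m}\Big|\sum_{n=N}^{k}\eta_n\Big|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We have $\sum_{k\geq n}\rho_k\prod_{i=n}^{k-1}(1-\rho_i)=1$ and $\pi_n=\lambda_n+(1-\rho_n)\pi_{n+1}$.

(ii): Let $(\hat W_n,\hat X_n)$ start from $(0,0)$ and satisfy \eqref{e:sub} with equalities and without the terms $\xi_n$. Then $\max\{W_n-\hat W_n,X_n-\hat X_n\}$ increases by at most $\xi_n$ at step $n$. By (i) and induction,
\[
\pi_m\hat W_m+(1-\pi_m)\hat X_m=\sum_{n=N}^{m-1}\pi_n\eta_n,\qquad
\hat W_m-\hat X_m=\sum_{n=N}^{m-1}\eta_n\prod_{i=n}^{m-1}(1-\rho_i).
\]
The products lie in $[0,1]$ and are nondecreasing in $n$. Summation by parts therefore gives $|\hat W_m-\hat X_m|\leq2\max_k|\sum_{n=N}^k\eta_n|$, and the claim follows.
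\end{proof}

\section{Main results}\label{s:main}

The following is the recursion of \cite[Algorithm 3.1]{RVV}, with wider parameter ranges.

\begin{algorithm}\label{alg}
Let $\gamma_n>0$, $\lambda_n\in\left]0,1\right]$ and $\alpha_n\geq0$ be deterministic. Let $x_0$ and $(r_n)_{n\in\NN}$ be square integrable $\HH$-valued random variables, put $x_{-1}=x_0$, and iterate
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
w_n=x_n+\alpha_n(x_n-x_{n-1})\\
p_n=J_{\gamma_nUA}(w_n-\gamma_nUr_n)\\
x_{n+1}=x_n+\lambda_n(p_n-x_n).
\end{array}
\right.
\end{equation}
We denote by $(\FF_n)_{n\in\NN}$ any filtration to which $(x_n)_{n\in\NN}$ is adapted, for instance $\FF_n=\sigma(x_0,\ldots,x_n)$.
\end{algorithm}

\begin{theorem}\label{t:1}
Apply Algorithm~\ref{alg} to Problem~\ref{prob}, and assume that, a.s.,
\begin{gather}
(\forall n\in\NN)\quad b_n:=\E[r_n|\FF_n]\in Bw_n,\label{e:N1}\\
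\sum_{n\in\NN}\gamma_n^2\,\frac{\E[\|r_n-b_n\|^2|\FF_n]}{1+\|w_n\|^2}<+\infty.\label{e:N2}
\end{gather}
Assume also that one of the following holds.
\begin{enumerate}
\item[\rm(a)] The parameters are regular and satisfy \eqref{e:crit}.
\item[\rm(b)] $B$ satisfies \eqref{e:coco}, $\sum_n(-\delta_n)^+<+\infty$, and there is $\varepsilon>0$ such that $\varepsilon\leq\gamma_n\leq(2-\varepsilon)\beta$ and $\lambda_n\geq\varepsilon$ for all $n$.
\end{enumerate}
Then there is a $\PP$-valued random variable $\overline x$ for which the following statements hold a.s.
\begin{enumerate}
\item $x_n\weakly\overline x$, $w_n\weakly\overline x$ and $p_n\weakly\overline x$.
\item $\Id-J_{U(A+B)}$ tends strongly to $0$ along each of these three sequences.
\item If \eqref{e:coco} holds, then $Bx_n\to B\overline x$.
\item If $A+B$ is demiregular at $\overline x$, or if \eqref{e:coco} holds and $B$ is demiregular at $\overline x$, then $x_n\to\overline x$.
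\end{enumerate}
\end{theorem}

In case (a), condition \eqref{e:N2} holds as soon as the conditional variance is at most a constant multiple of $1+\|w_n\|^2$.

\begin{proof}
We first show that the random iterates stay close to noiseless orbits (Steps 1 and 2), and then that every noiseless orbit converges (Steps 3 to 6). The letter $C$ denotes constants which may change from line to line and do not depend on the time indices.

\medskip\noindent\emph{Step 1: reductions.}
For the equivalent scalar product $\scal{\cdot}{U^{-1}\cdot}$, the operators $UA$ and $UB$ are maximally monotone \cite[Lemma 3.7]{CV}, and \eqref{e:coco} says that $UB$ is $\beta$-cocoercive. Replacing $(A,B,r_n)$ by $(UA,UB,Ur_n)$, we may assume that $U=\Id$. By \eqref{e:delta}, the recursion reads
\begin{equation}\label{e:two}
w_{n+1}=(1-\delta_n)p_n+\delta_nx_n,\qquad x_{n+1}=\lambda_np_n+(1-\lambda_n)x_n.
\end{equation}
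Set $\mu_n=\delta_n^+$ and $\rho_n=\lambda_n+\mu_n\in\left]0,1\right]$. We have $\sum_n\lambda_n=+\infty$; in case (a) this is because $\Sigma\leq\sum_n\lambda_n$. Let $\pi_n$ be as in Lemma~\ref{l:chain}. Define a summable sequence by $\chi_n=\gamma_n^2$ in case (a) and $\chi_n=(-\delta_n)^+$ in case (b). For $b\in Bw$ and $b'\in Bw'$, monotonicity in case (a) and cocoercivity in case (b) give
\begin{equation}\label{e:fwd}
\|w-w'-\gamma_n(b-b')\|^2\leq\|w-w'\|^2+\chi_n\|b-b'\|^2.
\end{equation}
The identity
\begin{equation}\label{e:id}
\|(1-t)p+tx\|^2=(1-t)\|p\|^2+t\|x\|^2-t(1-t)\|p-x\|^2
\end{equation}
holds for every real $t$. It implies
\begin{equation}\label{e:neg}
\|(1-\delta_n)p+\delta_nx\|^2\leq\|(1-\mu_n)p+\mu_nx\|^2+C\chi_n(\|p\|^2+\|x\|^2).
\end{equation}

An \emph{exact orbit} is a sequence $(w_n,x_n,p_n)_{n\geq N}$, with arbitrary $N$, $w_N$ and $x_N$, which satisfies \eqref{e:two} and $p_n=J_{\gamma_nA}(w_n-\gamma_nB^0w_n)$. If $z\in\PP$, then $z=J_{\gamma_nA}(z-\gamma_nz^*)$ for some $z^*\in Bz$. Along an exact orbit, \eqref{e:fwd} and \eqref{e:growth} thus give
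\begin{equation}\label{e:fejer}
\|p_n-z\|^2\leq\|w_n-z\|^2+C\chi_n(1+\|w_n-z\|^2).
\end{equation}
Together with \eqref{e:neg}, this shows that $1+\max\{\|w_n-z\|^2,\|x_n-z\|^2\}$ grows by a factor of at most $1+C\chi_n$ at step $n$. Hence all exact orbits satisfy, with the same constant,
\begin{equation}\label{e:bdd}
\sup_{n\geq N}\big(\|w_n\|^2+\|x_n\|^2+\|p_n\|^2\big)\leq CK_N,
\quad\text{where}\quad K_N=1+\|w_N\|^2+\|x_N\|^2.
\end{equation}

\medskip\noindent\emph{Step 2: removing the noise.}
Consider the random iterates and fix $N$. Let $(w_n',x_n',p_n')_{n\geq N}$ be the exact orbit starting from $(w_N,x_N)$, which is $\FF_N$-measurable. Set
\[
W_n=\|w_n-w_n'\|^2,\qquad X_n=\|x_n-x_n'\|^2,\qquad D_N^2=\sup_{n\geq N}\max\{W_n,X_n\}.
\]
Put $e_n=r_n-b_n$ and $h_n=w_n-w_n'-\gamma_n(b_n-B^0w_n')$. Then $h_n$ is $\FF_n$-measurable and $\|p_n-p_n'\|^2\leq\|h_n-\gamma_ne_n\|^2$. Since $\lambda_n>0$, the vector $p_n$ is $\FF_{n+1}$-measurable, and conditioning on $\FF_{n+1}$ gives
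\begin{equation}\label{e:pp}
\|p_n-p_n'\|^2\leq\|h_n\|^2+\eta_n+\nu_n,
\end{equation}
where $\eta_n=-2\gamma_n\scal{h_n}{\E[e_n|\FF_{n+1}]}$ and $\nu_n=\gamma_n^2\E[\|e_n\|^2|\FF_{n+1}]$. Note that $\E[\eta_n|\FF_n]=0$ and $\eta_n^2\leq4\|h_n\|^2\nu_n$.

Let $\sigma_n$ be the $n$th term of the series \eqref{e:N2}, and fix $\epsilon,\iota\in\left]0,1\right]$. Let $\mathbf 1_n$ be the indicator of the $\FF_n$-measurable event
\[
\max_{N\leq k\leq n}\max\{W_k,X_k\}\leq\epsilon K_N
\quad\text{and}\quad\sum_{k=N}^n\sigma_k\leq\iota.
\]
On this event, \eqref{e:bdd} and \eqref{e:fwd} give $1+\|w_n\|^2\leq CK_N$ and $\|h_n\|^2\leq W_n+C\chi_nK_N\leq CK_N$. In particular $\|p_n-p_n'\|^2\leq CK_N+2\nu_n$. By \eqref{e:two}, \eqref{e:neg} and \eqref{e:pp}, the inequalities \eqref{e:sub} hold there with $\xi_n=C(\nu_n+\chi_nK_N)$. All these constants are deterministic and independent of $N$, $\epsilon$ and $\iota$. Moreover,
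\[
\E\sum_{n\geq N}\frac{\mathbf 1_n\nu_n}{K_N}\leq C\,\E\sum_{n\geq N}\mathbf 1_n\sigma_n\leq C\iota,
\qquad\text{and so}\qquad
\E\sum_{n\geq N}\frac{\mathbf 1_n\eta_n^2}{K_N^2}\leq C\iota.
\]
The weights $\pi_n$ are deterministic and $K_N$ is $\FF_N$-measurable. By Doob's inequality, the random variable
\[
Y=\frac1{K_N}\Big(\sum_{n\geq N}\mathbf 1_n\xi_n+\sup_k\Big|\sum_{n=N}^k\mathbf 1_n\pi_n\eta_n\Big|
+2\sup_k\Big|\sum_{n=N}^k\mathbf 1_n\eta_n\Big|\Big)
\]
therefore satisfies $\E Y\leq C(\sqrt\iota+\sum_{n\geq N}\chi_n)$.

Suppose that $\sum_{n\geq N}\sigma_n\leq\iota$ and $D_N^2>\epsilon K_N$. Let $m$ be the first index with $\max\{W_m,X_m\}>\epsilon K_N$. Then $\mathbf 1_n=1$ for $N\leq n<m$, and Lemma~\ref{l:chain}(ii) gives $Y>\epsilon$. Consequently,
\[
\Prob(D_N^2>\epsilon K_N)\leq\Prob\Big(\sum_{n\geq N}\sigma_n>\iota\Big)+\frac C\epsilon\Big(\sqrt\iota+\sum_{n\geq N}\chi_n\Big).
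\]
Letting $N\to\infty$ and then $\iota\to0$, we see that $D_N^2/K_N\to0$ in probability, hence a.s.\ along a subsequence. As soon as one $D_N$ is finite, $(w_n)$ and $(x_n)$ are bounded by \eqref{e:bdd}. They are thus bounded a.s. It follows that $\sup_NK_N<+\infty$ and $\sum_n\E[\nu_n|\FF_n]<+\infty$ a.s., whence $\nu_n\to0$ a.s. Using \eqref{e:pp} and \eqref{e:fwd} again, we conclude that, a.s.,
\begin{equation}\label{e:shadow}
\liminf_{N\to\infty}D_N=0
\qquad\text{and, for every $N$,}\qquad\limsup_{n\to\infty}\|p_n-p_n'\|\leq D_N.
\end{equation}

\medskip\noindent\emph{Step 3: the energy of an exact orbit.}
In Steps 3 to 6, $(w_n,x_n,p_n)$ is a fixed exact orbit, on which the constants may depend, and $d_n=p_n-x_n$. In case (a) we discard finitely many indices, so that the four sequences in the definition of regularity are monotone. Then $(\gamma_n)$ is nonincreasing. For $z\in\PP$, set
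\begin{gather*}
V_n(z)=\pi_n\|w_n-z\|^2+(1-\pi_n)\|x_n-z\|^2,\qquad\zeta_n(z)=\|w_n-z\|^2-\|p_n-z\|^2,\\
\kappa_n=\pi_{n+1}\mu_n(1-\mu_n)+(1-\pi_{n+1})\lambda_n(1-\lambda_n).
\end{gather*}
If $\delta_n\geq0$, then \eqref{e:two}, \eqref{e:id} and Lemma~\ref{l:chain}(i) give
\begin{equation}\label{e:energy}
V_{n+1}(z)=V_n(z)-\pi_n\zeta_n(z)-\kappa_n\|d_n\|^2.
\end{equation}
If $\delta_n<0$, the left side exceeds the right side by at most $C\chi_n$, by \eqref{e:neg}. Since $\zeta_n(z)\geq-C\chi_n$ by \eqref{e:fejer}, we obtain
\begin{equation}\label{e:sums}
(V_n(z))\text{ converges},\qquad\sum_n\pi_n|\zeta_n(z)|<+\infty,\qquad\sum_n\kappa_n\|d_n\|^2<+\infty.
\end{equation}
In case (a), put $m_n=\min\{\lambda_n,\delta_n\}$ and $\Lambda_n=\max\{\gamma_n,\lambda_n,\delta_n\}$. As $\lambda_n+\delta_n\leq1$, both $\lambda_n$ and $\delta_n$ lie in $[m_n,1-m_n]$. Hence $\kappa_n\geq m_n/2$ and
\begin{equation}\label{e:diss}
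\sum_nm_n\|d_n\|^2<+\infty.
\end{equation}

\medskip\noindent\emph{Step 4: the residual is small infinitely often.}
We claim that, in case (a),
\begin{equation}\label{e:liminf}
\liminf_{n\to\infty}\big(\|w_n-x_n\|+R(x_n)\big)=0.
\end{equation}
Set $g_n=(m_n/\Lambda_n)(\gamma_n/\Lambda_n)\leq1$. Then $\sum_n\gamma_ng_n=+\infty$, and so $\sum_n\gamma_n=+\infty$. By regularity, each of $(m_n)$ and $(\Lambda_n)$ eventually coincides with one of $(\gamma_n)$, $(\lambda_n)$, $(\delta_n)$. The two factors of $g_n$ are therefore eventually monotone. They are also positive and bounded, so $g_k\leq Cg_n$ whenever $k\geq n$.

Fix $L\geq\sup_n\gamma_n$; the constants below do not depend on $L$. Split the indices into consecutive intervals $I_j$ with $L\leq\sum_{I_j}\gamma_n\leq2L$, and set
\[
\underline g_j=\min_{n\in I_j}g_n,\qquad s_j=\sum_{n\in I_j}\Lambda_n\|d_n\|.
\]
Since $\sum_{I_{j+1}}\gamma_ng_n\leq CL\underline g_j$, we have $\sum_j\underline g_j=+\infty$. Since $\Lambda_n^2/m_n=\gamma_n/g_n$, the Cauchy--Schwarz inequality gives $\underline g_js_j^2\leq2L\sum_{I_j}m_n\|d_n\|^2$. By \eqref{e:diss}, $\liminf_js_j=0$.

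Let $k=\min I_j$, $u=J_Mx_k$ and $v=x_k-u\in Mu$. For $n\in I_j$ we have $\|x_n-x_k\|\leq s_j$ and $\|x_{n+1}-x_k\|\leq s_j$. From $w_{n+1}=p_n-\delta_nd_n$ and Lemma~\ref{l:step}(i),
\[
2\gamma_n\scal{v}{p_n-u}\leq\|w_n-u\|^2-\|w_{n+1}-u\|^2+C\gamma_n^2+C\delta_n\|d_n\|.
\]
Sum over $I_j$ and use $p_n-u=v+d_n+(x_n-x_k)$. This gives
\[
2LR(x_k)^2=2L\|v\|^2\leq C(1+s_j+Ls_j).
\]
Some $n\in I_j$ satisfies $\|d_n\|\leq s_j/L$. For this index,
\[
\|w_{n+1}-x_{n+1}\|=(1-\rho_n)\|d_n\|\leq s_j/L,\qquad R(x_{n+1})\leq R(x_k)+s_j.
\]
The lower limit in \eqref{e:liminf} is thus at most $C/\sqrt L$, and $L$ is arbitrarily large.

\medskip\noindent\emph{Step 5: the residual stays small.}
We claim that, in both cases,
\begin{equation}\label{e:res}
w_n-p_n\to0\qquad\text{and}\qquad R(p_n)\to0.
\end{equation}
In case (b), $\pi_n\geq\varepsilon$, so $\zeta_n(z)\to0$ for $z\in\PP$. Firm nonexpansiveness and cocoercivity give
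\[
\zeta_n(z)\geq\gamma_n(2\beta-\gamma_n)\|Bw_n-Bz\|^2+\|w_n-p_n-\gamma_n(Bw_n-Bz)\|^2.
\]
Hence $w_n-p_n\to0$, and the element $(w_n-p_n)/\gamma_n-Bw_n+Bp_n$ of $Mp_n$ tends to $0$. This proves \eqref{e:res}.

In case (a), we construct a comparison path on which a bound for the residual is nonincreasing. Set
\[
T_n=\gamma_n/\delta_n,\qquad S_n=T_n-\gamma_n=(1-\delta_n)T_n>0,\qquad c_n=\delta_n/(1-\delta_n)=\gamma_n/S_n.
\]
Let $\epsilon\in\left]0,1\right]$; the constants below do not depend on $\epsilon$. By \eqref{e:liminf}, there is $N$ such that $\|w_N-x_N\|+R(x_N)\leq\epsilon$ and $\sum_{n\geq N}\gamma_n^2\leq\epsilon^2$. Put
\[
\theta_N=0,\qquad\theta_{n+1}=\min\{1,(1-\rho_n)T_n/S_{n+1}\}\in[0,1].
\]
Start from $u_N=J_Mx_N$, $v_N=x_N-u_N$, $a_N=-v_N$ and $q_N=0$. For $n\geq N$, define
\begin{equation}\label{e:path}
u_{n+1}=u_n+\gamma_na_{n+1},\qquad q_{n+1}=\theta_nq_n+c_na_{n+1},\qquad v_{n+1}=-a_{n+1}-q_{n+1}\in Mu_{n+1}.
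\end{equation}
This implicit system is solved by $u_{n+1}=J_{(1-\delta_n)\gamma_nM}\big(u_n-(1-\delta_n)\gamma_n\theta_nq_n\big)$. The monotonicity of $M$ yields
\[
0\leq\scal{v_{n+1}-v_n}{a_{n+1}}=\scal{a_n+(1-\theta_n)q_n}{a_{n+1}}-(1+c_n)\|a_{n+1}\|^2.
\]
Thus $(1+c_n)\|a_{n+1}\|\leq\|a_n\|+(1-\theta_n)\|q_n\|$. Adding $\|q_{n+1}\|\leq\theta_n\|q_n\|+c_n\|a_{n+1}\|$, we see that $\|a_n\|+\|q_n\|$ is nonincreasing. Therefore
\begin{equation}\label{e:mono}
(\forall n\geq N)\quad\|v_n\|\leq\|a_n\|+\|q_n\|\leq\epsilon.
\end{equation}
Now set
\[
\tilde p_n=u_n-\gamma_nv_{n+1}=u_{n+1}+\gamma_nq_{n+1},\qquad
\tilde x_n=u_n-S_n\theta_nq_n=u_{n+1}-S_nq_{n+1},
\]
where the second expression for each vector comes from \eqref{e:path}. Then $\tilde p_n-\tilde x_n=T_nq_{n+1}$, and hence
\[
(1-\delta_n)\tilde p_n+\delta_n\tilde x_n=u_{n+1},\qquad
\lambda_n\tilde p_n+(1-\lambda_n)\tilde x_n=u_{n+1}-(1-\rho_n)T_nq_{n+1}.
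\]
The distance from the last vector to $\tilde x_{n+1}=u_{n+1}-S_{n+1}\theta_{n+1}q_{n+1}$ is
\[
\big((1-\rho_n)T_n-S_{n+1}\big)^+\|q_{n+1}\|\leq\epsilon(S_n-S_{n+1})^+\leq\epsilon(T_n-T_{n+1})^+,
\]
because $(\gamma_n)$ is nonincreasing. So $(u_n,\tilde x_n,\tilde p_n)$ satisfies \eqref{e:two} up to these errors. They sum to at most $C\epsilon$, since $(T_n)$ is positive and monotone.

Let $Z_n=\max\{\|w_n-u_n\|,\|x_n-\tilde x_n\|\}$, so that $Z_N\leq\epsilon$. As long as $Z_n\leq1$, the point $u_{n+1}$ lies in a fixed bounded set. Lemma~\ref{l:step}(ii), applied at $(u_{n+1},v_{n+1})$ with $\tilde p=\tilde p_n$ and $\tilde w=u_n$, then gives $\|p_n-\tilde p_n\|^2\leq Z_n^2+C\gamma_n^2$. It follows that
\[
Z_{n+1}\leq(Z_n^2+C\gamma_n^2)^{1/2}+\epsilon(T_n-T_{n+1})^+.
\]
If $\epsilon$ is small enough, we obtain by induction, for all $n\geq N$,
\[
Z_n\leq\epsilon+\Big(C\sum_{k=N}^{n-1}\gamma_k^2\Big)^{1/2}+\epsilon\sum_{k=N}^{n-1}(T_k-T_{k+1})^+\leq C\epsilon\leq1.
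\]
Combined with \eqref{e:mono} and $\gamma_n\leq\epsilon$, this shows that
\[
(\forall n\geq N)\quad R(w_n)\leq C\epsilon,\qquad\|w_n-p_n\|\leq C\epsilon,\qquad\|w_n-x_n\|\leq C(1+T_n)\epsilon.
\]
This proves \eqref{e:res}. It also proves that $w_n-x_n\to0$ when $(T_n)$ is bounded.

\medskip\noindent\emph{Step 6: exact orbits converge weakly.}
Let $z,z'\in\PP$ and $\ell=\scal{\cdot}{z-z'}$. We first prove that
\begin{equation}\label{e:ell}
\ell(w_n-x_n)\to0.
\end{equation}
Suppose that $\inf_n\pi_n>0$. By Lemma~\ref{l:chain}(i), this covers case (b), and case (a) when $\inf_n\lambda_n/\delta_n>0$. Since $2\ell(w_n-p_n)=\zeta_n(z')-\zeta_n(z)$, \eqref{e:sums} gives $\sum_n|\ell(w_n-p_n)|<+\infty$. From $w_{n+1}-x_{n+1}=(1-\lambda_n-\delta_n)d_n$ we get
\[
|\ell(w_{n+1}-x_{n+1})|\leq(1-\rho_n)|\ell(w_n-x_n)|+|\ell(w_n-p_n)|+C\chi_n,
\]
and \eqref{e:ell} follows from \eqref{e:elem}. In case (a) with $(T_n)$ bounded, \eqref{e:ell} follows from Step 5.

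There remains case (a) with $\lambda_n/\delta_n\downarrow0$ and $T_n\uparrow+\infty$. Here we may assume that $\lambda_n\leq\delta_n\leq1/4$, so that $m_n=\lambda_n$. Split the indices into new consecutive intervals $I_j$ with $1\leq\sum_{I_j}\lambda_n\leq2$, and let $H_j=I_j\cup I_{j+1}\cup I_{j+2}$. By \eqref{e:diss} and the Cauchy--Schwarz inequality, $s_j:=\sum_{H_j}\lambda_n\|d_n\|\to0$. Put
\[
k=\min I_{j+2},\qquad u=J_{T_kM}x_k,\qquad v=(x_k-u)/T_k\in Mu,\qquad\xi_j=\|x_k-u\|.
\]
The point $u$ is bounded uniformly in $j$, because $\|u-z\|\leq\|x_k-z\|$. For $n\in H_j$ we have $\|x_n-x_k\|\leq s_j$. By Lemma~\ref{l:step}(i) and convexity, $Q_n=\|w_n-u\|^2$ thus satisfies
\begin{equation}\label{e:Q}
Q_{n+1}\leq(1-\delta_n)Q_n-2(1-\delta_n)\gamma_n\scal{v}{p_n-u}+\delta_n(\xi_j+s_j)^2+C\gamma_n^2.
\end{equation}
For $n\in I_{j+2}$, multiply \eqref{e:Q} by $t_n=(\lambda_n/\delta_n)(T_k/T_n)$. These weights are nonincreasing, and they satisfy $t_n\delta_n\leq\lambda_n$ and $t_n\gamma_nv=\lambda_n(x_k-u)$. In addition, $\scal{x_k-u}{p_n-u}\geq\xi_j^2-C(\|d_n\|+s_j)$. Summing over $I_{j+2}$, and using $\sum t_n(Q_n-Q_{n+1})\leq t_kQ_k$, we find
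\[
\tfrac32\,\xi_j^2\sum_{I_{j+2}}\lambda_n\leq\xi_j^2\sum_{I_{j+2}}\lambda_n+C(t_k+s_j).
\]
As $t_k=\lambda_k/\delta_k\to0$, this gives $\xi_j\to0$.

For $n\in I_j\cup I_{j+1}$ we have $\gamma_n\|v\|=\delta_n\xi_jT_n/T_k\leq\delta_n\xi_j$. Hence \eqref{e:Q} yields $Q_{n+1}\leq(1-\delta_n)Q_n+C\delta_n(\xi_j+s_j)+C\gamma_n^2$, and therefore
\[
\max_{n\in I_{j+1}}Q_n\leq C\exp\Big(-\sum_{I_j}\delta_n\Big)+C(\xi_j+s_j)+C\sum_{H_j}\gamma_n^2.
\]
The right side tends to $0$, because $\sum_{I_j}\delta_n\geq\min_{I_j}\delta_n/\lambda_n\to+\infty$. Since $\|w_n-x_n\|\leq\sqrt{Q_n}+\xi_j+s_j$ on $I_{j+1}$, we get $w_n-x_n\to0$. This completes the proof of \eqref{e:ell}.

Up to an additive constant, $V_n(z')-V_n(z)$ equals $2\ell(w_n)-2(1-\pi_n)\ell(w_n-x_n)$. By \eqref{e:sums} and \eqref{e:ell}, $(\ell(w_n))$ converges. All weak cluster points of $(w_n)$ lie in $\PP$, by \eqref{e:res} and Lemma~\ref{l:res}. Taking two of them as $z$ and $z'$ gives $\ell(z)=\ell(z')$, that is, $z=z'$. Thus $(w_n)$ and $(p_n)$ converge weakly to the same point of $\PP$. So does $(x_n)$, by \eqref{e:two} and \eqref{e:elem}. Finally, $R$ tends to $0$ along all three sequences, by \eqref{e:res} and Lemma~\ref{l:res}.

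\medskip\noindent\emph{Step 7: conclusion.}
We return to the random iterates and fix an outcome for which \eqref{e:shadow} holds. Let $z_N\in\PP$ be the weak limit of the exact orbit starting from $(w_N,x_N)$.

(i): By weak lower semicontinuity of the norm, $\|z_N-z_{N'}\|\leq D_N+D_{N'}$. Along a subsequence on which $D_N\to0$, the points $z_N$ therefore converge to some $\overline x\in\PP$. For every unit vector $y$,
\[
\limsup_{n\to\infty}|\scal{x_n-\overline x}{y}|\leq D_N+\|z_N-\overline x\|,
\]
and the same bound holds for $w_n$ and $p_n$. This proves the three weak limits. The limit is measurable because $\HH$ is separable.

(ii): Since $R$ is $1$-Lipschitzian, its upper limit along each of the three sequences is at most $D_N$, for every $N$.

(iii) and (iv): Put $u_n=J_Mx_n$. Then $u_n\weakly\overline x$, $x_n-u_n\in Mu_n$ and $x_n-u_n\to0$. If $M$ is demiregular at $\overline x$, then $u_n\to\overline x$, and so $x_n\to\overline x$. Under \eqref{e:coco},
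\[
\beta\|Bu_n-B\overline x\|^2\leq\scal{x_n-u_n}{u_n-\overline x}\to0.
\]
As $B$ is then Lipschitzian, $Bx_n\to B\overline x$. Demiregularity of $B$ now gives $x_n\to\overline x$.
\end{proof}

We turn to the converse. Given the parameters, we say that one of the sequences in \eqref{e:alg} \emph{converges universally} if it converges weakly a.s.\ to a $\PP$-valued random variable for every instance of Problem~\ref{prob}, every $x_0$, and every $(r_n)$ satisfying \eqref{e:N1} and $\E[\|r_n-b_n\|^2|\FF_n]\leq1$.

\begin{theorem}\label{t:2}
Suppose that the parameters are regular.
\begin{enumerate}
\item The sequences $(x_n)$, $(w_n)$ and $(p_n)$ all converge universally if and only if \eqref{e:crit} holds.
\item Suppose that $\sum_n\gamma_n^2<+\infty$. Then $(x_n)$ converges universally if and only if $\Sigma=+\infty$ or
\begin{equation}\label{e:erg}
\sum_n\delta_n<+\infty,\qquad\sum_n\lambda_n=+\infty,\qquad\lambda_n/\gamma_n\to0.
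\end{equation}
\end{enumerate}
The conditions remain necessary if only instances with $B=0$ and $\dim\HH\leq2$ are considered.
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof.

\medskip\noindent\emph{Sufficiency.}
In view of Theorem~\ref{t:1}, only \eqref{e:erg} has to be treated. In case (a), Steps 1 and 2 use no property of the parameters other than $\sum_n\gamma_n^2<+\infty$, $\delta_n\geq0$ and $\sum_n\lambda_n=+\infty$. By the argument of Step 7, it is enough to show that $(x_n)$ converges weakly to a point of $\PP$ along every exact orbit.

Fix $(u,v)\in\gra M$ and set $Q_n=\|w_n-u\|^2$. By Lemma~\ref{l:step}(i),
\begin{equation}\label{e:Q2}
Q_{n+1}\leq Q_n-2\gamma_n\scal{v}{p_n-u}+C(\gamma_n^2+\delta_n).
\end{equation}
The sequence $t_n=\lambda_n/\gamma_n$ eventually decreases to $0$. For large $n$, the quantity $E_n=2\scal{v}{x_n-u}+t_nQ_n$ therefore satisfies
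\[
E_{n+1}\leq(1-\lambda_n)E_n+\lambda_nt_nQ_n+C(\gamma_n^2+\delta_n).
\]
By \eqref{e:elem}, $\limsup\scal{v}{x_n-u}\leq0$. Since $M$ is maximally monotone, all weak cluster points of $(x_n)$ lie in $\PP$. For $z\in\PP$, \eqref{e:Q2} with $(u,v)=(z,0)$ shows that $(\|w_n-z\|)$ converges. Hence $(\ell(w_n))$ converges for every $\ell$ as in Step 6. So does $(\ell(p_n))$, because $w_{n+1}-p_n\to0$, and so does $(\ell(x_n))$, by \eqref{e:elem}. As in Step 6, the weak cluster point is unique.

\medskip\noindent\emph{Necessity of $\sum_n\gamma_n^2<+\infty$ in {\rm(i)}.}
Suppose that this series diverges. Take $\HH=\mathbb R$, $U=\Id$, $A=B=0$ and $x_0=0$. Let the $r_n$ be independent, equal to each of the values $\pm\max\{1,1/\gamma_n\}$ with probability $\min\{1,\gamma_n^2\}/2$, and equal to $0$ otherwise. They have mean $0$ and variance $1$. By the Borel--Cantelli lemma, a.s.\ $w_n-p_n=\gamma_nr_n$ is at least $1$ infinitely often and at most $-1$ infinitely often. So $(w_n)$ and $(p_n)$ cannot both converge.

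\medskip\noindent\emph{Necessity of the other conditions.}
Suppose that $\sum_n\gamma_n^2<+\infty$, that $\Sigma<+\infty$, and that $(x_n)$ converges universally. It suffices to show that \eqref{e:erg} holds and that $(w_n)$ does not converge universally.

Take $\HH=\mathbb C$, viewed as a real plane, with $U=\Id$, $Ax=\mathrm ix$ and $B=0$. Then $\PP=\{0\}$, and exact orbits depend complex-linearly on their initial state. Fix $N\geq1$. Let $x_0=0$, let one variable $r_k$ be a fair random sign, and let all the others vanish. If $k=N$, the iterates agree after time $N$ with the exact orbit starting from $(w_N,x_N)=(\mp\gamma_N,0)$. If $k=N-1$, they agree with an exact orbit for which $x_N\neq0$. These states span $\mathbb C^2$. Hence $x_n\to0$ along every exact orbit starting at time $N$. The same is true of $w_n$ if $(w_n)$ converges universally.

Consider the exact orbit with $w_N=x_N=1$, where $N$ is large; the constants below do not depend on $N$. Since $p_n=w_n/(1+\mathrm i\gamma_n)$, all its terms lie in the closed unit disc, and
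\[
|w_n-p_n|\leq\gamma_n,\qquad0\leq|w_n|^2-|p_n|^2\leq\gamma_n^2.
\]
From $|x_n-1|\leq2\sum_{k\geq N}\lambda_k$ and $x_n\to0$, valid for every $N$, we deduce that $\sum_n\lambda_n=+\infty$. In particular, the weights $\pi_n$ are defined. By regularity, $\tau_n=\gamma_n/\rho_n$ has a limit in $[0,+\infty]$.

Suppose first that $\tau_n\to0$. Then $\Lambda_n\leq\rho_n$ eventually, so $\sum_nm_n\tau_n^2<+\infty$. The numbers $f_n=|w_n-x_n|$ satisfy $f_N=0$ and $f_{n+1}\leq(1-\rho_n)f_n+\rho_n\tau_n$. Thus $f_n\to0$ and, by convexity,
\begin{equation}\label{e:f}
\rho_nf_n^2\leq f_n^2-f_{n+1}^2+\rho_n\tau_n^2.
\end{equation}
Let $\psi_n=\lambda_n/\rho_n$ if $(\lambda_n/\delta_n)$ is eventually nonincreasing, and $\psi_n=\delta_n/\rho_n$ otherwise. In either case $(\psi_n)_{n\geq N}$ is nonincreasing and $\rho_n\psi_n\leq Cm_n$. By Lemma~\ref{l:chain}(i), $\pi_{n+1}\leq\psi_n$ in the first case and $1-\pi_{n+1}\leq\psi_n$ in the second. Both give $\kappa_n\leq2\rho_n\psi_n$. Multiplying \eqref{e:f} by $\psi_n$ and summing, we obtain
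\[
\sum_{n\geq N}\kappa_nf_n^2\leq C\sum_{n\geq N}m_n\tau_n^2.
\]
Since $|d_n|\leq f_n+\gamma_n$, the identity \eqref{e:energy} yields, for $N$ large enough,
\[
(\forall n\geq N)\quad V_n(0)\geq1-C\sum_{k\geq N}(\gamma_k^2+m_k\tau_k^2)\geq\tfrac12.
\]
This is impossible, because $x_n\to0$ and $f_n\to0$.

Therefore $\lim\tau_n>0$. Then $\Lambda_n\leq C\gamma_n$, so $\sum_nm_n<+\infty$. As $\sum_n\lambda_n=+\infty$, regularity forces $m_n=\delta_n$ eventually, whence $\sum_n\delta_n<+\infty$. From $|w_{n+1}|^2\geq|w_n|^2-\gamma_n^2-4\delta_n$ we get $|w_n|\geq1/2$ for all $n\geq N$, if $N$ is large. Thus $(w_n)$ does not converge universally.

Finally, suppose that $\lambda_n/\gamma_n\not\to0$. Then $\gamma_n\leq C\lambda_n$ by regularity, while $\lambda_n\leq\Lambda_n\to0$. Fix a small $c>0$. For each large $k$, choose $k'>k$ with $c\leq\sum_{n=k}^{k'-1}\lambda_n\leq2c$. If $c$ is small enough and $k$ is large enough, then
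\[
|p_n-w_k|\leq\sum_{i=k}^{k'-1}(\gamma_i+2\delta_i)\leq\tfrac14\qquad(k\leq n<k').
\]
It follows that
\[
\frac c4\leq\Big|\sum_{n=k}^{k'-1}\lambda_np_n\Big|=\Big|x_{k'}-x_k+\sum_{n=k}^{k'-1}\lambda_nx_n\Big|.
\]
The right side tends to $0$ as $k\to\infty$. This contradiction establishes \eqref{e:erg}.
\end{proof}

\begin{corollary}\label{c:1}
The following hold for regular parameters.
\begin{enumerate}
\item If all three sequences converge universally, then $\sum_n\alpha_{n+1}\gamma_n^2=+\infty$, and so $(\alpha_n)$ is unbounded.
\item If $\lambda_n=1/(2+\alpha_{n+1})$, they all converge universally if and only if
\[
\sum_n\gamma_n^2<+\infty\qquad\text{and}\qquad
\sum_n\min\Big\{\frac1{2+\alpha_{n+1}},\,(2+\alpha_{n+1})\gamma_n^2\Big\}=+\infty.
\]
\item Let $\gamma_n=\gamma(n+1)^{-a}$, $\lambda_n=\lambda(n+1)^{-b}$ and $\delta_n=\delta(n+1)^{-c}$, where $a,b,c\geq0$, $\gamma,\lambda,\delta>0$ and $\lambda+\delta\leq1$. Then the three sequences all converge universally if and only if
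\[
a>\tfrac12\qquad\text{and}\qquad\max\{b,c\}+2\big(a-\min\{b,c\}\big)^+\leq1.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{t:2}(i). By \eqref{e:delta}, $1\leq(2+\alpha_{n+1})\Lambda_n$, so $\Sigma\leq\sum_n(2+\alpha_{n+1})\gamma_n^2$. This gives (i). In (ii) we have $\delta_n=\lambda_n$, and the $n$th term of $\Sigma$ is $\min\{\lambda_n,\gamma_n^2/\lambda_n\}$. In (iii) this term is of exact order $n^{-\max\{b,c\}-2a+2\min\{a,b,c\}}$.
\end{proof}

For $b=c$, the criterion says that steps of order $n^{-a}$, with $1/2<a\leq1$, must be paired with inertia of order $n^b$, where $2a-1\leq b\leq1$.

\begin{remark}
We compare these results with the literature.
\begin{enumerate}
\item Theorem~\ref{t:1} contains \cite[Theorem 3.2]{RVV}. Indeed, $(-\delta_n)^+\leq\alpha_{n+1}$, and summable variances imply \eqref{e:N2} when the steps are bounded. Case (b) needs no bound on the increments, and it allows arbitrary $\alpha_{n+1}\in[0,1/\lambda_n-1]$. For deterministic iterations with constant parameters, the condition $\lambda(1+\alpha)<1$ appears in \cite[Section 3.1]{CoP}. The principal contributions here are case (a) and its converse.
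\item If $\delta_n\equiv0$, then $(w_n)$ is the non-inertial stochastic forward-backward sequence and $x_n$ is an average of its terms. Condition \eqref{e:erg} is a summable perturbation of this situation, and its sufficiency is a variant of the ergodic theorems in \cite{BH,Passty}. In that regime the points $w_n$ at which $B$ is sampled need not approach $\PP$. Formally setting $\lambda_n\equiv0$ in \eqref{e:two} instead gives a fixed anchor, as in Tikhonov and Halpern methods \cite{KA,KNS,YNS}.
\item When $\lambda_n$ and $\delta_n$ are proportional to $\gamma_n$, \eqref{e:two} discretizes the heavy anchor dynamics of Gadjov and Pavel \cite{GP}, and the closely related regularized saddle flow of You and Mallada \cite{YM}. The stabilizing effect of a moving anchor, and the continuous-time form of \eqref{e:energy} with constant weights, are due to those works. A stochastic approximation of the saddle flow is analyzed in \cite{ZYM} for a bilinear problem on compact polyhedra. These results are finite-dimensional and rest on LaSalle's invariance principle, whose role is taken here by Steps 4 to 6.
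\item Stochastic Krasnosel'ski\u\i--Mann iterations with persistent noise converge weakly a.s.\ \cite{CCP}, and large extrapolation coefficients give them near-optimal residual bounds on a fixed horizon \cite{YJCCX}. These results need unbiased, or nearly unbiased, samples of a nonexpansive map. In \eqref{e:alg} the noise passes through the resolvent, and the forward-backward map need not be nonexpansive.
\item Several tools in the proofs are classical. Comparison with restarted noiseless orbits is the idea behind almost-orbits \cite{AP} and asymptotic pseudotrajectories \cite{BeH}; see \cite{TCS} for a recent use. The weights $\pi_n$ form an absolute probability sequence, in Kolmogorov's sense, of a two-state Markov chain \cite{Bl}, and similar weights are used for inertial methods in \cite{AC}. The function $G$ in Lemma~\ref{l:res} is a restricted gap function, and Step 6 ends with Opial's argument.
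\item Necessity is proved only for regular parameters, and no convergence rate is claimed.
\end{enumerate}
\end{remark}

\section{Application to composite monotone inclusions with parallel sums}\label{s:app}

Since cocoercivity is no longer needed, the skew linear part of a primal-dual inclusion can be placed in the forward step and sampled. We write $B\,\square\,D=(B^{-1}+D^{-1})^{-1}$.

\begin{problem}\label{prob2}
Let $\KK$ and $\GG$ be real separable Hilbert spaces, let $z\in\KK$ and $r\in\GG$, and let $L\colon\KK\to\GG$ be bounded and linear. Let $A,F\colon\KK\to2^{\KK}$ and $B,D\colon\GG\to2^{\GG}$ be maximally monotone. Assume that $F$ and $D^{-1}$ have full domain and satisfy \eqref{e:growth}, and that the inclusion
\begin{equation}\label{e:primal}
z\in Ax+L^*\big((B\,\square\,D)(Lx-r)\big)+Fx
\end{equation}
has a solution. Find an element of
\[
\mathcal Z=\{(x,v)\in\KK\times\GG\mid z-L^*v\in Ax+Fx,\ \ Lx-r\in B^{-1}v+D^{-1}v\}.
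\]
\end{problem}

A point $x$ solves \eqref{e:primal} exactly when $(x,v)\in\mathcal Z$ for some $v$, which is then a dual solution.

\begin{corollary}\label{c:2}
In Problem~\ref{prob2}, let the parameters be regular and satisfy \eqref{e:crit}. Let $(x_0,v_0)$ and $(a_n,b_n)_{n\in\NN}$ be square integrable $\KK\times\GG$-valued random variables, put $(x_{-1},v_{-1})=(x_0,v_0)$, and iterate
\begin{equation}\label{e:pd}
\left\lfloor
\begin{array}{ll}
c_n=x_n+\alpha_n(x_n-x_{n-1}),&d_n=v_n+\alpha_n(v_n-v_{n-1})\\
p_n=J_{\gamma_nA}\big(c_n-\gamma_n(a_n-z)\big),\quad&q_n=J_{\gamma_nB^{-1}}\big(d_n-\gamma_n(b_n+r)\big)\\
x_{n+1}=x_n+\lambda_n(p_n-x_n),&v_{n+1}=v_n+\lambda_n(q_n-v_n).
\end{array}
\right.
\end{equation}
Let $\FF_n=\sigma(x_0,v_0,\ldots,x_n,v_n)$. Suppose that, a.s.\ and for every $n$,
\[
\E[a_n|\FF_n]\in Fc_n+L^*d_n,\qquad\E[b_n|\FF_n]\in D^{-1}d_n-Lc_n,
\]
and that the conditional variance of $(a_n,b_n)$ is at most $\varsigma^2(1+\|c_n\|^2+\|d_n\|^2)$ for some constant $\varsigma$. Then $(x_n,v_n)$, $(c_n,d_n)$ and $(p_n,q_n)$ converge weakly a.s.\ to the same $\mathcal Z$-valued random variable.
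\end{corollary}
\begin{proof}
On $\HH=\KK\oplus\GG$, define
\[
\boldsymbol A(x,v)=(Ax-z)\times(B^{-1}v+r),\qquad
\boldsymbol B(x,v)=(Fx+L^*v)\times(D^{-1}v-Lx).
\]
The operator $\boldsymbol A$ is maximally monotone. So is $\boldsymbol B$, as the sum of a maximally monotone operator and a bounded skew linear operator. Moreover, $\boldsymbol B$ has full domain and satisfies \eqref{e:growth}, and the set of zeros of $\boldsymbol A+\boldsymbol B$ is $\mathcal Z\neq\varnothing$. Iteration \eqref{e:pd} is \eqref{e:alg} for these operators, with $U=\Id$ and $r_n=(a_n,b_n)$. The conclusion follows from case (a) of Theorem~\ref{t:1}.
\end{proof}

\begin{remark}
The coupled systems of \cite[Problem 4.1]{RVV} correspond to taking direct sums for $\KK$ and $\GG$. The resolvents in \eqref{e:pd} then split into their components. In contrast with the primal-dual methods of \cite[Section 4]{RVV}, Corollary~\ref{c:2} needs no cocoercivity, no decay of the variance and no condition on $\|L\|$. The operators $L$ and $L^*$ may be replaced at each iteration by independent unbiased samples with bounded second moments. In minimization problems, $F$ may be the subdifferential of a nonsmooth Lipschitzian convex loss.
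\end{remark}

\end{document}
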